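# Drifting Linear Bandits with Changing Decision Sets: $d$ Features Can Cost as Much as $d^{3/2}$ Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax dynamic regret of linear bandits with finite, changing decision sets when the variation budget $V_T$ bounds the drift of the mean rewards. For $N$ actions in $\mathbb R^d$, at most $K$ of which are offered in each of $T$ rounds, it is
$$\widetilde\Theta\big((d_\star V_T)^{1/3}T^{2/3}\big),\qquad d_\star=\min\Big\{N,\ d\sqrt{\min\{K,d\}}\Big\}.$$
For $K\ge d$, a catalogue of $d^{3/2}$ actions with exactly linear rewards can therefore be as hard as $d^{3/2}$ unrelated arms. The effective number of arms is at most $d$ if the parameter is stationary, if the decision set is fixed, or if the actions are orthogonal as in the analysis of Cheung, Simchi-Levi and Zhu. Our hard instance is explicit, and its decision sets are periodic and known in advance. A polynomial gap also appears when the budget is the $\ell_p$ path length of the parameter, for every $p>2$.

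## 1 Introduction

Linear bandits let a learner transfer what it observes about one action to the others. In a stationary environment with finite decision sets, this transfer is essentially perfect. If the actions have $d$ features, the regret is $\widetilde O(\sqrt{dT})$, as if there were only $d$ arms, even when an oblivious adversary changes the decision set in every round [1, 9].

In a drifting environment, Besbes et al. [5] bound the total change of the mean rewards by a budget $V_T$. They show that $d$ unrelated arms cost $\widetilde\Theta((dV_T)^{1/3}T^{2/3})$ dynamic regret. Cheung et al. [7] extend the model to linear bandits with changing decision sets, and make two restrictions in doing so. They replace $V_T$ by the Euclidean path length $B_T$ of the parameter, which is larger and depends on the choice of coordinates. They also assume that all actions lie on the axes of one orthonormal basis, so that the bias of least squares is at most the drift. We ask whether the linear model still reduces the problem to $d$ arms once both restrictions are lifted.

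It does not, and we find the size of the loss. Our contributions are the following.

- We prove that every policy has dynamic regret $\widetilde\Omega((d_\star V_T)^{1/3}T^{2/3})$. With $d$ actions per round this is $\widetilde\Omega(\sqrt d\,V_T^{1/3}T^{2/3})$. To our knowledge, earlier lower bounds with polynomially many actions do not exceed the coefficient $d^{1/3}$, up to logarithms.
- We give a policy that matches this bound for all $d$, $K$ and $N$. Under the orthogonality assumption, the same policy attains $\widetilde O((dV_T)^{1/3}T^{2/3})$. Removing that assumption thus costs a factor $\min\{K,d\}^{1/6}$, whatever the algorithm.
- For $\ell_p$ path length with $p>2$, we prove a lower bound whose coefficient is polynomially larger than $d^{1/3}$. It equals $d^{4/9}$ at $p=\infty$.

The table lists the worst-case effective number of arms $D$, up to logarithms, when $K\ge d$ is polynomial in $d$.

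| Decision sets | Stationary: regret $\sqrt{DT}$ | Drifting: regret $(DV_T)^{1/3}T^{2/3}$ |
|---|---|---|
| Fixed | $d$ | $d$ |
| Changing, orthogonal | $d$ | $d$ |
| Changing, general | $d$ | $d^{3/2}$ (this paper) |

**Related Works.** For the Euclidean budget, [7] proves an $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ lower bound on the unit ball, which has infinitely many actions. It proves an upper bound of the same order under the orthogonality assumption of [11]. Zhao et al. [20] showed that the bias argument behind this upper bound fails for general actions. For a fixed decision set, one can instead restart an adversarial algorithm [8, Remark 4], and the algorithm of [6] then gives $\widetilde O((dV_T)^{1/3}T^{2/3})$. Wei and Luo [18] handle unknown budgets for fixed sets.

The closest work is that of Hu et al. [13]. They treat the drift within a block as misspecification and obtain $\widetilde O(\sqrt{dT}+\sqrt d\,B_T^{1/3}T^{2/3})$ for finite oblivious sets. Their lower bound leaves the dependence on $d$ and $K$ open. Their reduction sees the drift only through the mean rewards, and our lower bound shows that no such argument can improve the coefficient $\sqrt d$ when $K\ge d$.

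For misspecification level $v$, the known regret bounds include $\widetilde O(\sqrt{dT}+\sqrt d\,vT)$ [17] and $\widetilde O(\sqrt{KdT}+\sqrt K\,vT)$ [12]. Our upper bound needs the better term of each. We obtain it by adding random exploration to the layered scheme of [1, 9].

Nearly orthogonal features are the standard source of hardness under misspecification [10, 16]. There, the adversary may simply erase the small interference between actions. Our adversary cannot, because the rewards must be exactly linear in every round. We use the mutually unbiased bases of Wocjan and Beth [19], with a binary schedule whose accounting resembles that of Bentley and Saxe [4]. Jin [14] shows that adaptively chosen decision sets make the stationary problem harder. Our decision sets do not react to the learner.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The Euclidean norm is $\|\cdot\|$, the $\ell_p$ norm is $\|\cdot\|_p$, and $\|x\|_A=\sqrt{x^\top Ax}$ for positive definite $A$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\ln(dKT)$.

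### 2.2 Learning Model

Let $d,K,N\ge2$, where $N=\infty$ is allowed. A *catalogue* $\mathcal X$ is a set of at most $N$ vectors in the unit ball of $\mathbb R^d$. Before play begins, an adversary fixes nonempty decision sets $D_t\subseteq\mathcal X$ with $|D_t|\le K$, and parameters $\theta_t$ with $\|\theta_t\|\le1$. In round $t$ the learner sees $D_t$, picks $X_t\in D_t$, and observes
$$Y_t=\langle X_t,\theta_t\rangle+\eta_t .$$
The noise terms are i.i.d., centered and $1$-sub-Gaussian.

Let $\|\theta\|_{\mathcal X}=\sup_{x\in\mathcal X}|\langle x,\theta\rangle|$. The adversary must satisfy
$$\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|_{\mathcal X}\le V_T. \tag{1}$$
This is the budget of [5], applied to the actions of the catalogue. A path of Euclidean length $B_T$ satisfies (1) with $V_T=B_T$.

The dynamic regret of a policy is $\mathbf E\sum_{t\le T}\max_{x\in D_t}\langle x-X_t,\theta_t\rangle$. The learner knows $\mathcal X$, $K$, $T$ and $V_T$. We denote by $\mathcal R_T^*$ the minimax dynamic regret for the worst catalogue, and set
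$$k=K\wedge d,\qquad d_\star=N\wedge d\sqrt k .$$
The following condition of [7, 11] is used only where stated.

**Assumption 1.** Every action is a scalar multiple of a member of one orthonormal basis $\psi_1,\dots,\psi_d$.

## 3 Lower Bound

**Theorem 1.** *If $12d/\sqrt T\le V_T\le T/d^3$, then*
$$\mathcal R_T^*=\Omega\!\left(\frac{(d_\star V_T)^{1/3}\,T^{2/3}}{(\ln d)^{5/6}}\right).$$
*The bound holds for standard Gaussian noise and a periodic sequence of decision sets known to the learner.*

### 3.1 Design Intuition

Call a stretch of rounds a *game* if it offers $n$ actions, one with mean $\varepsilon$ and the others with mean $0$. A game stays hard for about $n/\varepsilon^2$ rounds. The lower bounds of [5, 7] concatenate stationary instances and pay a variation of order $\varepsilon$ for each. With $n\approx d$, this gives the coefficient $d^{1/3}$.

We run about $\sqrt n$ independent games for nearly the price of one. To do so, the good action of each future game must already be good long before it is offered. At the same time, it must leave no trace in the rewards currently on offer.

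We split the parameter into $O(\ln n)$ *registers*. The actions of each game read about half of the registers. We keep the good action of every inactive game in a register that its own game reads and the active game does not. When the active game changes, some of these stored vectors must move. A move does not affect the means in the vector's own game, and it changes every other mean by at most $\varepsilon/\sqrt n$. Under a binary schedule, each vector moves only $O(\ln n)$ times.

### 3.2 Design Details

Fix $h\ge1$, and let $q=2^h$ and $n=q^2$. Identify the game indices $\{0,\dots,q-1\}$ with the field $\mathbb F_q$, and $[n]$ with $\mathbb F_q^2$, by arbitrary bijections. Let $W$ be the $q\times q$ Sylvester–Hadamard matrix, indexed by $\mathbb F_q$. Following [19], for a game $j$ and $b=(c,r)\in\mathbb F_q^2$, define $u_{j,b}\in\mathbb R^n$ by
$$u_{j,b}(y,y')=q^{-1/2}\,W_{r,y}\,\mathbf 1\{y'=jy+c\},\qquad (y,y')\in\mathbb F_q^2 .$$
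Distinct parallel lines are disjoint, the rows of $W$ are orthogonal, and lines of different slopes meet in exactly one point. Hence
$$\langle u_{j,b},u_{j,b'}\rangle=\mathbf 1\{b=b'\},\qquad |\langle u_{j,b},u_{i,b'}\rangle|=1/q\quad(i\ne j). \tag{2}$$

We use $2h+1$ registers, each a copy of $\mathbb R^n$. They are named $0$ and $(\ell,e)$ for $\ell\in[h]$ and $e\in\{0,1\}$. Let $j_\ell$ be the $\ell$-th binary digit of the integer $j$, and put
$$\mathrm{Read}(j)=\{0\}\cup\{(\ell,j_\ell):\ell\in[h]\}.$$
The action $x_{j,b}$ equals $u_{j,b}/\sqrt{h+1}$ in each register of $\mathrm{Read}(j)$ and is zero elsewhere. Let $\mathcal X_h$ be the set of these $q^3$ unit vectors.

Next we specify where game $i$ is stored while game $j$ is active. Set $\mathrm{loc}_j(j)=0$. For $i\neq j$, set $\mathrm{loc}_j(i)=(\ell,i_\ell)$, where $\ell$ is the most significant digit at which $i$ and $j$ differ. Given labels $a=(a_0,\dots,a_{q-1})\in[n]^q$, form $\varphi_j(a)$ by adding $\sqrt{h+1}\,u_{i,a_i}$ to register $\mathrm{loc}_j(i)$ for every $i$, starting from zero.

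**Lemma 1.** *For all labels $a,a'$ and all $j,b$:*

1. $\langle x_{j,b},\varphi_j(a)\rangle=\mathbf 1\{b=a_j\}$;
2. $\sum_{j=0}^{q-2}\|\varphi_{j+1}(a)-\varphi_j(a)\|_{\mathcal X_h}\le h$;
3. $\|\varphi_0(a')-\varphi_{q-1}(a)\|_{\mathcal X_h}\le3$;
4. $\|\varphi_j(a)\|^2\le(2h+1)q^2$.

*Sketch Proof.* The active game reads only its own stored vector. Each of the $q$ stored vectors moves $h$ times, and each move costs at most $1/q$. Appendix A has the full proof. ∎

### 3.3 Regret Analysis

The next lemma turns any family of this kind into a regret bound.

**Lemma 2.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^d$. Let $n\ge2$ and $G\ge1$ be integers, $M=Gn$, and $C\ge1$. Suppose there are actions $x_{g,b}$ for $g\in[G]$, $b\in[n]$, and vectors $\vartheta_g(a)$ for $a\in[n]^G$, such that*
$$\|\vartheta_g(a)\|\le\sqrt d,\qquad \langle x_{g,b},\vartheta_g(a)\rangle=\mathbf 1\{b=a_g\}.$$
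*Suppose also that, for independent uniform $a$ and $a'$,*
$$\mathbf E\Big[\sum_{g<G}\|\vartheta_{g+1}(a)-\vartheta_g(a)\|_*+\|\vartheta_1(a')-\vartheta_G(a)\|_*\Big]\le C. \tag{3}$$
*Let $12C\sqrt{M/T}\le V\le T/(Md^{3/2})$, and let the noise be standard Gaussian. Then there is a periodic schedule of the sets $\{x_{g,b}:b\in[n]\}$ on which every policy has dynamic regret at least*
$$\tfrac1{72}\,(MV/C)^{1/3}\,T^{2/3}$$
*for some path with $\|\theta_t\|\le1$ and $\sum_t\|\theta_{t+1}-\theta_t\|_*\le V$.*

*Sketch Proof.* Cycle through the games, and redraw the labels after each cycle. The history before a game is independent of its label, so the testing argument of [2] applies to every game. See Appendix B. ∎

*Sketch Proof of Theorem 1.* Take $q\approx\sqrt k$, and place about $d/k$ copies of $\mathcal X_h$ in orthogonal subspaces, or fewer if $N$ is small. The variation of a direct sum is the maximum of the variations of its parts, so the copies share one budget. Up to logarithms, Lemma 2 then applies with $M\approx d_\star$ and $C=h+3$. See Appendix C. ∎

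## 4 Lower Bound for $\ell_p$ Budgets

The seminorm in Theorem 1 is tailored to the catalogue. A polynomial gap persists for standard norms. Let $p'$ be the conjugate exponent of $p$, and define
$$\alpha_p=\frac{(p-1)(p-2)}{p(3p-2)},\qquad \alpha_\infty=\frac13 .$$

**Theorem 2.** *Let $p\in(2,\infty]$, let $d$ exceed an absolute constant, and let $1\le B\le T/d^3$. There is a periodic sequence of decision sets, each with at most $d$ actions in the unit $\ell_{p'}$ ball, on which every policy has dynamic regret*
$$\Omega\Big(\big(d^{1+\alpha_p}B/\ln d\big)^{1/3}\,T^{2/3}\Big)$$
*for some path with $\|\theta_t\|\le1$ and $\sum_t\|\theta_{t+1}-\theta_t\|_p\le B$.*

*Sketch Proof.* Moving a stored vector is now expensive, so we keep all of them in one register. A second register cancels their interference on the active game. This interference is a sum of small independent terms, which makes it cheap to cancel. See Appendix D. ∎

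By Hölder's inequality these paths satisfy (1) with $V_T=B$. Fixed or orthogonal decision sets would therefore allow the coefficient $d^{1/3}$. Theorem 3 below gives the upper bound $d^{1/2}$, and we do not know the exact exponent for $\ell_p$ budgets.

## 5 Regularized Least Squares under Drift

To match Theorem 1, we need a substitute for the pointwise bias bound of [7, Lemma 1]. Without orthogonality, the bias is still small on average over the actions that are fed to the estimator.

**Lemma 3.** *Let $x_1,\dots,x_n\in\mathbb R^d$, $\lambda>0$, and $|\zeta_i|\le v$ for all $i$. Put*
$$\Sigma_i=\lambda I+\sum_{s\le i}x_sx_s^\top,\qquad z_i=\Sigma_i^{-1}\sum_{s\le i}\zeta_sx_s ,$$
*and let $\mathcal I=\{i:\|x_i\|_{\Sigma_{i-1}^{-1}}\le1\}$. Then $\sum_{i\in\mathcal I}\langle x_i,z_{i-1}\rangle^2\le6nv^2$.*

*Sketch Proof.* This follows from the standard loss identity for online ridge regression (cf. [3]). See Appendix E. ∎

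## 6 Randomized Layered Elimination (`RLE`) Algorithm: A Matching Upper Bound

### 6.1 Design Intuition

Lemma 3 says nothing about an action that is never played, and a biased estimate may discard exactly such an action. We therefore sometimes play a random candidate before eliminating any.

By the Kiefer–Wolfowitz theorem [15], every set $A\subset\mathbb R^d$ of at most $K$ vectors carries a distribution $\nu_A$ such that
$$\max_{x\in A}\langle x,z\rangle^2\le k\,\mathbf E_{x\sim\nu_A}\langle x,z\rangle^2\qquad\text{for all }z. \tag{4}$$
For $K\le d$ the uniform distribution suffices. Sampling from $\nu_A$ extends Lemma 3 to all candidates at the cost of a factor $\sqrt k$. The layers of [1, 9] keep this factor out of the noise term.

### 6.2 Design Details

In this section we allow $\|\theta_t\|\le S$ for a known $S\ge1$, provided all mean rewards lie in $[-1,1]$. Given a block length $H\le T$, set
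$$\lambda=S^{-2},\quad \gamma=d\ln(1+HS^2),\quad L=\lfloor\log_4(H/\gamma)\rfloor .$$
If $L<1$, the policy plays arbitrarily. Otherwise, set $\beta=1+\sqrt{2\ln(2KLH^2)}$ and $\omega_\ell=4^{\ell-L}$.

**Algorithm 1 (`RLE`).** Each layer $\ell\in[L]$ keeps a record of observations. All records are emptied every $H$ rounds. From its own record, layer $\ell$ computes
$$\Sigma_\ell=\lambda I+\sum_s X_sX_s^\top,\qquad \hat\theta_\ell=\Sigma_\ell^{-1}\sum_s X_sY_s .$$
In round $t$, set $A_1=D_t$. For $\ell=1,2,\dots$, do the following until an action is played.

- **(a)** If some $x\in A_\ell$ has $\|x\|_{\Sigma_\ell^{-1}}>2^{-\ell}$, play it and record the observation in layer $\ell$ only.
- **(b)** Otherwise, with probability $\omega_\ell$, play a draw from $\nu_{A_\ell}$ and record the observation in layer $\ell$ only.
- **(c)** If no action was played, continue with
$$A_{\ell+1}=\Big\{x\in A_\ell:\langle x,\hat\theta_\ell\rangle\ge\max_{x'\in A_\ell}\langle x',\hat\theta_\ell\rangle-2\beta2^{-\ell}\Big\}.$$

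The choice in (a) follows a fixed order of the actions. The loop ends because $\omega_L=1$.

### 6.3 Regret Analysis

**Theorem 3.** *Let $\rho=\sqrt k$ in general, and $\rho=1$ under Assumption 1. The dynamic regret of `RLE` is*
$$\widetilde O\big(T\sqrt{d/H}+\rho HV_T\big),$$
*where logarithms of $S$ are also hidden. For $H=T\wedge\lceil (dT^2/(\rho V_T)^2)^{1/3}\rceil$, it is $\widetilde O\big(\sqrt{dT}+(d\rho V_T)^{1/3}T^{2/3}\big)$.*

*Sketch Proof.* In a block with variation $v$, layer $\ell$ records $O(\omega_\ell H)$ observations in expectation, and it samples its candidates at rate $\omega_\ell$. The two factors $\omega_\ell$ cancel when Lemma 3 is combined with (4). The largest bias among the candidates is thus $O(\sqrt k\,v)$ on average. See Appendix F. ∎

**Theorem 4.** *If $12d/\sqrt T\le V_T\le T/d^3$, then $\mathcal R_T^*=\widetilde\Theta\big((d_\star V_T)^{1/3}T^{2/3}\big)$.*

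*Proof.* The lower bound is Theorem 1. If $d_\star=d\sqrt k$, apply Theorem 3. If $d_\star=N$, replace the actions by standard basis vectors of $\mathbb R^N$, and $\theta_t$ by the vector of their means. The budget (1) is unchanged and Assumption 1 holds, so Theorem 3 applies in dimension $N$ with $\rho=1$ and $S=\sqrt N$. In both cases the additive term is at most $\sqrt{d_\star T}$. It is dominated because $V_T\ge\sqrt{d_\star/T}$. ∎

Theorem 4 treats $\ln K$ as a logarithmic factor, so it does not fix the exponent of $d$ for exponentially large decision sets. It also concerns the budget (1). Our hard paths are long in the Euclidean norm, and we claim no new lower bound for $p=2$.

## Appendix A. Proof of Lemma 1

We always have $\mathrm{loc}_j(i)\in\mathrm{Read}(i)$. By (2), every action $x_{g,b}\in\mathcal X_h$ therefore satisfies
$$\langle x_{g,b},\varphi_j(a)\rangle=\mathbf 1\{b=a_g\}+\sum_{i\ne g}\mathbf 1\{\mathrm{loc}_j(i)\in\mathrm{Read}(g)\}\,\langle u_{g,b},u_{i,a_i}\rangle. \tag{5}$$

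**Part 1.** For $i\ne j$, the register $\mathrm{loc}_j(i)=(\ell,i_\ell)$ has $i_\ell\ne j_\ell$, so it is not in $\mathrm{Read}(j)$. The sum in (5) thus vanishes when $g=j$.

**Part 2.** The first term of (5) does not depend on $j$. The $i$-th summand changes only when $\mathrm{loc}_j(i)$ changes, and then by at most $1/q$. Hence
$$\|\varphi_{j+1}(a)-\varphi_j(a)\|_{\mathcal X_h}\le\frac1q\,\big|\{i:\mathrm{loc}_{j+1}(i)\ne\mathrm{loc}_j(i)\}\big|.$$
Fix $i$ and $\ell$. The integers $j$ that agree with $i$ above digit $\ell$ and differ from it at digit $\ell$ form an interval. These $h$ intervals and $\{i\}$ partition $\{0,\dots,q-1\}$, and $\mathrm{loc}_j(i)$ is constant on each of them. So it changes $h$ times. Summing over $i$ and $j$ gives $qh/q=h$.

**Part 3.** The first term of (5) changes by at most $1$. The sum has absolute value less than $1$ both before and after the change.

**Part 4.** By (2) and $q\ge2$,
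$$\|\varphi_j(a)\|^2\le(h+1)\big(q+q(q-1)/q\big)\le2(h+1)q\le(2h+1)q^2. \qquad ∎$$

## Appendix B. Proof of Lemma 2

Let $\tau_0=n(4CT/(MV))^{2/3}$, $\tau=\lceil\tau_0\rceil$ and $\varepsilon=\frac12\sqrt{n/\tau}$. The upper bound on $V$ gives $\tau_0\ge n$, so $\tau\le2\tau_0$, and
$$\frac1{2\sqrt2}\Big(\frac{MV}{4CT}\Big)^{1/3}\le\varepsilon\le\frac12\Big(\frac{MV}{4CT}\Big)^{1/3}\le\frac1{\sqrt d}. \tag{6}$$
The lower bound on $V$ gives $G\tau\le(128MC^2T^2/V^2)^{1/3}\le T$.

**The instance.** Offer the games $1,\dots,G$ cyclically, each for $\tau$ rounds. The complete cycles occupy $T'\ge T/2$ rounds. For each complete cycle, draw an independent uniform $a\in[n]^G$ before play begins, and use the parameter $\varepsilon\vartheta_g(a)$ during game $g$. After round $T'$, freeze the parameter.

By (6), $\|\theta_t\|\le1$. By (3), the expected variation is at most
$$\frac{T}{G\tau}\,C\varepsilon=\frac{CT}{2M}\Big(\frac n\tau\Big)^{3/2}\le\frac V8 .$$
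By Markov's inequality, the event $\mathcal E$ that the variation is at most $V$ has probability at least $7/8$.

**One game.** The reward law in each game depends only on that game's label. Conditionally on the history before a game, its label is therefore uniform. Fix such a history. Let $P_b$ be the law of the game's actions and rewards when the label is $b$, and let $P_0$ be their law when all means are zero. Let $U_b$ count the plays of action $b$.

The chain rule gives $\mathrm{KL}(P_0\|P_b)=\varepsilon^2\mathbf E_0[U_b]/2$. By Pinsker's inequality,
$$\mathbf E_bU_b\le\mathbf E_0U_b+\frac{\tau\varepsilon}2\sqrt{\mathbf E_0U_b}.$$
Since $\sum_bU_b=\tau$, Jensen's inequality yields
$$\frac1n\sum_b\mathbf E_bU_b\le\frac\tau n+\frac{\tau\varepsilon}2\sqrt{\frac\tau n}\le\frac{3\tau}4 .$$
The expected regret of the game is thus at least $\varepsilon\tau/4$.

**All games.** The regret $Z$ of the first $T'$ rounds satisfies $0\le Z\le\varepsilon T'$ and $\mathbf EZ\ge\varepsilon T'/4$. Hence
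$$\mathbf E[Z\mathbf 1_{\mathcal E}]\ge\varepsilon T'/8\ge\varepsilon T/16.$$
The event $\mathcal E$ depends only on the labels, so some choice of labels in $\mathcal E$ has expected regret at least $\varepsilon T/16$. The claim follows from (6) and $32\sqrt2\cdot4^{1/3}<72$. ∎

## Appendix C. Proof of Theorem 1

We apply Lemma 2 with $\|\cdot\|_*=\|\cdot\|_{\mathcal X}$ and $V=V_T$. Its condition on $V$ holds whenever
$$M\le d^{3/2}\quad\text{and}\quad C^2M\le d^2. \tag{7}$$

**Main case: $K\ge4$, $d\ge12$ and $N\ge8$.** Let $h\ge1$ be the largest integer such that $q=2^h$ satisfies
$$q^2\le K,\qquad(2h+1)q^2\le d,\qquad q^3\le N .$$
Put
$$Q=\Big\lfloor\frac d{(2h+1)q^2}\wedge\frac N{q^3}\Big\rfloor\ge1 .$$
Let $\mathcal X$ consist of $Q$ copies of $\mathcal X_h$ on disjoint coordinates. It has $M=Qq^3\le N$ actions.

The games are the pairs $(j,i)$, where $0\le j<q$ and $i\in[Q]$ names a copy. They are ordered lexicographically. Game $(j,i)$ offers the $q^2$ actions $x_{j,b}$ of copy $i$. Its parameter is
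$$\big(\varphi_j(a^1),\dots,\varphi_j(a^Q)\big),$$
where $a^1,\dots,a^Q$ are the label vectors of the copies. This parameter changes only when $j$ does.

Parts 1 and 4 of Lemma 1 give the required means and norms. Each action lies in one copy, so $\|\cdot\|_{\mathcal X}$ is the maximum of the seminorms of the copies. Parts 2 and 3 bound the variation. The bound on each step in the proof of Part 2 does not depend on the labels, so it holds for all copies at once. This gives (3) with $C=h+3$.

To check (7), note that $M\le dq/(2h+1)\le d^{3/2}$. Also $(h+3)^2\le(2h+1)^2q$ for all $h\ge1$, so
$$C^2M\le d(2h+1)q^2\le d^2.$$

It remains to bound $M$ from below. By the maximality of $h$, one of the three constraints fails at $h+1$. If the third fails, then $M\ge q^3>N/8$. If the first or second fails, then $q>\sqrt k/(2\sqrt{2h+3})$, and we use
$$M\ge\frac12\Big(\frac{dq}{2h+1}\wedge N\Big).$$
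In all cases $M=\Omega(d_\star h^{-3/2})$. Since $h\le\log_2d$, we get $M/C=\Omega(d_\star(\ln d)^{-5/2})$, and Lemma 2 gives the claim.

**Remaining case.** Here $d_\star\le4(N\wedge d)$. Use $G=\lfloor(N\wedge d)/2\rfloor$ games, each offering its own two standard basis vectors $e_{g,1},e_{g,2}$. Let $\vartheta_g(a)=\sum_ie_{i,a_i}$ for every $g$. Then (3) holds with $C=1$, and $d_\star/8\le M\le d$. So (7) holds and Lemma 2 applies. ∎

## Appendix D. Proof of Theorem 2

Let $q$ be the largest power of two with $12q^2\le d$, so that $n=q^2>d/48$. Set
$$G=\big\lfloor n^{(p-2)/(3p-2)}\big\rfloor\le n^{1/3}\le q,\qquad\sigma=q^{1/2-1/p},$$
with the limiting values at $p=\infty$. Use $G$ of the bases in (2), and index them by $g\in[G]$. Each $u_{g,b}$ has $q$ nonzero entries of size $q^{-1/2}$, so $\|u_{g,b}\|_{p'}=\sigma$.

For $a\in[n]^G$, define $\phi,\kappa_g\in\mathbb R^n$ by
$$\phi=\sum_iu_{i,a_i},\qquad\kappa_g(b)=\sum_{i\ne g}\langle u_{g,b},u_{i,a_i}\rangle .$$
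In $\mathbb R^{2n}\subseteq\mathbb R^d$, let
$$x_{g,b}=\tfrac12\big(u_{g,b}/\sigma,\ e_b\big),\qquad\vartheta_g(a)=2\big(\sigma\phi,\ -\kappa_g\big).$$
Then $\|x_{g,b}\|\le\|x_{g,b}\|_{p'}\le1$ and $\langle x_{g,b},\vartheta_g(a)\rangle=\mathbf 1\{b=a_g\}$. By (2), $\|\sigma\phi\|^2\le2qG$ and $\|\kappa_g\|^2\le G^2$. Hence $\|\vartheta_g(a)\|^2\le12q^2\le d$.

By the triangle inequality, the left side of (3) for the $\ell_p$ norm is at most
$$4\,\mathbf E\|\sigma\phi\|_p+4\sum_g\mathbf E\|\kappa_g\|_p. \tag{8}$$

**First term.** Let $\Lambda(y,y')$ count the indices $i$ for which the support of $u_{i,a_i}$ contains $(y,y')$. Then $|\sigma\phi|\le q^{-1/p}\Lambda$ entrywise, $\|\Lambda\|_1=Gq$, and $\|\Lambda\|_\infty\ge1$. Therefore
$$\|\sigma\phi\|_p\le q^{-1/p}\|\Lambda\|_1^{1/p}\|\Lambda\|_\infty^{1-1/p}\le G^{1/p}\|\Lambda\|_\infty .$$
Each entry of $\Lambda$ is binomial with parameters $G$ and $1/q$, so its exponential has mean at most $e^{e-1}$. By Jensen's inequality, $\mathbf E\|\Lambda\|_\infty\le\ln n+2$.

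**Second term.** Each $\kappa_g(b)$ is a sum of $G-1$ independent variables in $[-1/q,1/q]$. One column $y_0$ of $W$ consists of ones, and the other columns sum to zero. Hence
$$\mathbf E\,u_{i,a_i}(y,y')=q^{-3/2}\mathbf 1\{y=y_0\},$$
and each summand of $\kappa_g(b)$ has mean $q^{-2}$. Hoeffding's lemma and the sub-Gaussian maximal inequality now give
$$\mathbf E\|\kappa_g\|_p\le n^{1/p}\,\mathbf E\|\kappa_g\|_\infty\le n^{1/p-1/2}\big(1+\sqrt{2G\ln(2n)}\big).$$

**Conclusion.** The choice of $G$ ensures $G^{3/2}n^{1/p-1/2}\le G^{1/p}$. So (8) is at most $C=c_0G^{1/p}\ln n$ for an absolute constant $c_0\ge1$.

We have $M=Gn\le d^{4/3}$, which gives $B\le T/(Md^{3/2})$. Since $T\ge d^3$, we also have
$$12C\sqrt{M/T}=O(d^{-2/3}\ln d)\le1\le B$$
for large $d$. Lemma 2 applies, with
$$M/C=\frac{nG^{1-1/p}}{c_0\ln n}=\Omega\big(d^{1+\alpha_p}/\ln d\big). \qquad ∎$$

## Appendix E. Proof of Lemma 3

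Let $F_i$ be the minimum over $z$ of $\lambda\|z\|^2+\sum_{s\le i}(\zeta_s-\langle x_s,z\rangle)^2$. This objective equals $F_i+\|z-z_i\|_{\Sigma_i}^2$. With $r_i=\zeta_i-\langle x_i,z_{i-1}\rangle$, it follows that
$$F_i-F_{i-1}=\min_w\Big\{\|w\|_{\Sigma_{i-1}}^2+(r_i-\langle x_i,w\rangle)^2\Big\}=\frac{r_i^2}{1+\|x_i\|_{\Sigma_{i-1}^{-1}}^2}.$$
We have $F_0=0$, and taking $z=0$ shows $F_n\le nv^2$. Hence $\sum_{i\in\mathcal I}r_i^2\le2nv^2$. The lemma follows from $\langle x_i,z_{i-1}\rangle^2\le2r_i^2+2v^2$. ∎

## Appendix F. Proof of Theorem 3

Fix a block. Let $\theta^\circ$ be its first parameter and $v$ its variation in the sense of (1). Throughout the block,
$$|\langle x,\theta_t-\theta^\circ\rangle|\le v\qquad\text{for all }x\in\mathcal X.$$
If $L<1$, then $H<4\gamma$, and the regret of the block is at most $2H\le4\sqrt{\gamma H}$. For $L\ge1$, we show that its expected regret is at most
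$$96\beta\sqrt{\gamma H}+11L\rho Hv+2. \tag{9}$$

A subscript $t$ denotes the value of a quantity in round $t$, before that round is recorded. With sums over the record of layer $\ell$, and $\zeta_s=\langle X_s,\theta_s-\theta^\circ\rangle$,
$$\hat\theta_{t,\ell}-\theta^\circ=\Sigma_{t,\ell}^{-1}\Big(\sum_s\eta_sX_s-\lambda\theta^\circ\Big)+z_{t,\ell},\qquad z_{t,\ell}=\Sigma_{t,\ell}^{-1}\sum_s\zeta_sX_s .$$
Let $\xi_{t,\ell}=\max_{x\in A_{t,\ell}}|\langle x,z_{t,\ell}\rangle|$ if round $t$ reaches step (b) of layer $\ell$, and $\xi_{t,\ell}=0$ otherwise.

**Step 1: noise.** This is the independence argument of [1, 9]. Draw independent noise variables $\eta_{t,\ell}$ in advance, and use $\eta_{t,\ell}$ when round $t$ is recorded in layer $\ell$. This does not change the law of the interaction. Let $\mathcal F_\ell$ be generated by the policy's random seeds and by all $\eta_{t,i}$ with $i<\ell$.

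Steps (a) and (b) of layer $\ell$ do not use the rewards of that layer, and the adversary is oblivious. By induction on $\ell$, and on $t$ within each layer, the following are $\mathcal F_\ell$-measurable: the rounds that reach layer $\ell$, their sets $A_{t,\ell}$, the rounds recorded there, and the actions played in those rounds.

Given $\mathcal F_\ell$, the variable $x^\top\Sigma_{t,\ell}^{-1}\sum_s\eta_sX_s$ is therefore sub-Gaussian with variance proxy at most $\|x\|^2_{\Sigma_{t,\ell}^{-1}}$. Moreover,
$$|\lambda x^\top\Sigma_{t,\ell}^{-1}\theta^\circ|\le\sqrt\lambda\,S\,\|x\|_{\Sigma_{t,\ell}^{-1}}=\|x\|_{\Sigma_{t,\ell}^{-1}}.$$
Take a union bound over $t$, $\ell$ and $x\in D_t$. With probability at least $1-1/H$, whenever step (c) is executed,
$$|\langle x,\hat\theta_{t,\ell}-\theta^\circ\rangle|\le\beta2^{-\ell}+\xi_{t,\ell}\qquad\text{for all }x\in A_{t,\ell}. \tag{10}$$
The failure event contributes at most $2$ to the expected regret.

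**Step 2: record sizes.** Let $T_\ell$ be the final size of the record of layer $\ell$. Each play in step (a) raises $\ln\det\Sigma_\ell$ by at least $\ln(1+4^{-\ell})\ge4^{-\ell}/2$, and the total increase is at most $\gamma$. So there are at most $2\cdot4^\ell\gamma\le2\omega_\ell H$ such plays. Step (b) adds at most $\omega_\ell H$ plays in expectation. Thus
$$\mathbf E\,T_\ell\le3\omega_\ell H. \tag{11}$$

**Step 3: bias.** Suppose round $t$ reaches step (b) of layer $\ell$. Every candidate then has $\|x\|_{\Sigma_{t,\ell}^{-1}}\le1$. Conditionally on everything up to that moment, the policy plays a draw from $\nu_{A_{t,\ell}}$ with probability $\omega_\ell$. By (4), Lemma 3 and (11),
$$\frac{\omega_\ell}k\,\mathbf E\sum_t\xi_{t,\ell}^2\le\mathbf E\sum_{t\text{ played in (b) of layer }\ell}\langle X_t,z_{t,\ell}\rangle^2\le6v^2\,\mathbf E\,T_\ell\le18\,\omega_\ell Hv^2 .$$
The Cauchy–Schwarz inequality gives
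$$\mathbf E\sum_t\xi_{t,\ell}\le\sqrt{18}\,\rho Hv \tag{12}$$
with $\rho=\sqrt k$.

Under Assumption 1, let $x$ be a multiple of $\psi_i$. Summing only over recorded actions on the same axis,
$$\langle x,z_{t,\ell}\rangle=\frac{\sum_s\|X_s\|^2\,\langle x,\theta_s-\theta^\circ\rangle}{\lambda+\sum_s\|X_s\|^2}.$$
So $\xi_{t,\ell}\le v$, and (12) holds with $\rho=1$.

**Step 4: elimination.** Assume (10) and fix $t$. Write $\mu(x)=\langle x,\theta^\circ\rangle$ and $\mu_\ell=\max_{x\in A_{t,\ell}}\mu(x)$. If step (c) is executed in layer $\ell$, then
$$\mu(x)\ge\mu_\ell-4\beta2^{-\ell}-2\xi_{t,\ell}\ \text{ for all }x\in A_{t,\ell+1},\qquad\mu_{\ell+1}\ge\mu_\ell-2\xi_{t,\ell}.$$
The first inequality follows from (10) and the elimination rule. The second is clear if a maximizer of $\mu$ survives. Otherwise, the empirically best action, which survives, beats that maximizer's estimate by more than $2\beta2^{-\ell}$, and (10) gives the claim.

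Consequently, a round recorded in layer $\ell$ satisfies
$$\mu_1-\mu(X_t)\le8\beta2^{-\ell}+2\sum_{i<\ell}\xi_{t,i}.$$
For $\ell=1$ this holds because the left side is at most $2$. The dynamic regret of the round exceeds $\mu_1-\mu(X_t)$ by at most $2v$. By (11) and (12), the expected regret of the block is at most
$$24\beta H\sum_{\ell\le L}2^{-\ell}\omega_\ell+2\sqrt{18}\,L\rho Hv+2Hv+2\le48\beta H2^{-L}+11L\rho Hv+2 .$$
Since $2^{-L}<2\sqrt{\gamma/H}$, this proves (9).

**Step 5: summing the blocks.** There are at most $2T/H$ blocks, and their variations sum to at most $V_T$. This gives the first bound of the theorem.

Let $H^*=(dT^2/(\rho V_T)^2)^{1/3}$. Then
$$T\sqrt{d/H^*}=\rho H^*V_T=(d\rho V_T)^{1/3}T^{2/3}.$$
If $H^*\ge1$, then $T\wedge H^*\le H\le2H^*$, and the second bound follows. If $H^*<1$, this quantity exceeds $T$, and the trivial regret bound $2T$ suffices. ∎
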